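# Nonlinear Gradient Mappings and the Initial Condition: Sharp Transient Times under Symmetric Heavy-tail Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how long nonlinear stochastic gradient descent (SGD) needs to forget its starting point. The cost is smooth and strongly convex. The gradient noise is additive, i.i.d. and symmetric, with a bounded moment of order $p\in(0,2)$. Each step is a predetermined, possibly time-varying, odd function of one noisy gradient. We consider methods that, when started at the solution, keep the mean squared error (MSE) below $K/t$ at every iteration $t$ and for every such noise.

From a large initial distance $R$, the shortest transient achievable with monotone nonlinearities is $\exp(\Theta(R^{1-p/2}))$. Without monotonicity, it is $\exp(\Theta(R^{1-p}))$ for $p<1$, $\Theta(R\log R)$ for $p=1$, and $\Theta(R^{2-p})$ for $1<p<2$. These last three orders are attained by adding a moving comb to gradient clipping. Thus monotonicity has a stretched-exponential price, and the first moment is the threshold for a polynomial transient. The lower bounds hold on a scalar quadratic, with constants that depend on $K$ and $p$. The upper bounds hold in every dimension, with dimension-free constants.

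## 1 Introduction

Jakovetić, Bajović, Sahu, Kar, Milošević and Stamenković [1] analyze SGD in which each noisy gradient passes through an odd, monotone nonlinearity, such as sign, clipping or normalization. For bounded nonlinearities and symmetric noise with a finite first moment, they prove an MSE rate $O(t^{-\zeta})$ on strongly convex costs. Their exponent $\zeta$ tends to zero as the starting point recedes from the solution. For component-wise nonlinearities, they also prove asymptotic normality, with a variance of order $1/t$ that does not involve the starting point.

One would like to combine these results into a global $O(1/t)$ MSE bound with a moderate dependence on the initial distance $R$. We determine how far this is possible, allowing any step sizes and a different nonlinearity at each iteration. Call the *transient* the time for which the MSE stays of order $R^2$. For methods that have a uniform $O(1/t)$ MSE when started at the solution, the optimal transients are as follows.

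| Noise moment | Monotone nonlinearities | Arbitrary odd nonlinearities |
|---|---|---|
| $0<p<1$ | $\exp(\Theta(R^{1-p/2}))$ | $\exp(\Theta(R^{1-p}))$ |
| $p=1$, as in [1] | $\exp(\Theta(\sqrt R))$ | $\Theta(R\log R)$ |
| $1<p<2$ | $\exp(\Theta(R^{1-p/2}))$ | $\Theta(R^{2-p})$ |

In particular, no schedule of step sizes and clipping levels gives an $O(1/t)$ bound whose constant is polynomial in $R$. For $p\ge1$, a non-monotone nonlinearity does give one, without extra memory or samples.

The lower bounds use the fact that a method cannot tell a large gradient from a noise outlier. Accuracy near the solution therefore limits its total squared response at each input level. A monotone map that responds at one level must also respond at all higher levels. A non-monotone map can confine its response to narrow windows that travel inward and carry the iterate with them. The logarithm at $p=1$ arises because noise can make the iterate miss such a window.

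The monotone framework goes back to Polyak and Tsypkin [2]. After [1], Armacki et al. removed the moment assumption for bounded nonlinearities and proved high-probability bounds [3, 5]. Reference [4] improves the strongly convex MSE rate to $O(t^{-1+\epsilon})$ and notes that an asymptotic $O(1/t)$ bound can be derived from asymptotic normality. These are upper bounds, and they do not determine the necessary dependence on $R$. Without symmetry, Zhang et al. [6] show that the exponent of $t$ itself deteriorates. Puchkin et al. [7] obtain fast rates under structured noise with mini-batch medians and a preset horizon, which lie outside our model.

The closest lower bound we know is due to Peng, Tang and Jia [8]. They show that an accuracy guarantee at all times imposes a progress budget on horizon-free clipped SGD. Their result concerns the high-probability exponent of $t$ for convex costs and asymmetric noise. In our setting the rate $1/t$ is attainable, and the question is when it begins. The slow recovery of a Robbins–Monro recursion with bounded increments and steps $a/t$ is known; see, e.g., [9, Section 6]. To our knowledge, neither the sharp orders above nor the advantage of non-monotone maps in the transient was known.

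Several of our tools are standard. These are the pairing of opposite noise values [1, 2, 10], hard instances with rare outliers [6, 8], a Chapman–Robbins change of measure [11], and epochs with constant step size [12]. Transport of a noisy particle by a travelling wave is also familiar in physics [13], although we use no results from that literature.

**Paper organization.** Section 2 gives the model. Sections 3 and 4 state the results for monotone and general nonlinearities. Sections 5 and 6 prove the lower and upper bounds, and Section 7 concludes. The Appendix lists four standard inequalities.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $a_+=\max\{a,0\}$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change between occurrences. They never depend on $t$, $R$ or the dimension.

## 2 Problem Model and the Time-varying Nonlinear SGD Framework

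We minimize $f:\mathbb R^d\to\mathbb R$ by the recursion
$$x^{t+1}=x^t-U_t\big(\nabla f(x^t)+\nu^t\big),\qquad U_t=\alpha_t\Psi_t,\qquad t=1,2,\dots,\tag{2.1}$$
where $x^1$ is deterministic, $\alpha_t\ge0$ is the step size and $\Psi_t$ is the nonlinearity.

**Assumption 1 (Cost).** The function $f$ is $1$-strongly convex and $\nabla f$ is $L$-Lipschitz. Its minimizer is $x^\star$.

**Assumption 2 (Gradient noise).** The vectors $\nu^t$ are i.i.d. copies of a vector $\nu$ that has the same law as $-\nu$. For a given $p\in(0,2)$, $\mathbb E\|\nu\|^p\le1$.

**Assumption 3 (Nonlinearities).** The maps $U_t:\mathbb R^d\to\mathbb R^d$ are deterministic, Borel and odd.

A general strong convexity parameter $\mu$ and noise level $\sigma$ reduce to this case by measuring gradients in units of $\sigma$ and distances in units of $\sigma/\mu$.

A *method* is a sequence $(U_t)$ that satisfies Assumption 3. It is *monotone* if $U_t(w)=\psi_t(\|w\|)\,w/\|w\|$ for $w\neq0$, with each $\psi_t$ nonnegative and nondecreasing. For $d=1$, this says that each $U_t$ is nondecreasing.

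**Definition.** Let $K>0$ and $\zeta\in(0,1]$. A scalar method is *$(K,\zeta)$-accurate* if, for $f(x)=x^2/2$, $x^1=0$, and every noise satisfying Assumption 2,
$$\mathbb E(x^t)^2\le Kt^{-\zeta}\qquad\text{for all }t\ge1.$$

Any $O(t^{-\zeta})$ MSE bound that holds at all times, uniformly over the noise class, implies this property.

We state the lower bounds for $d=1$, and their proofs use only noises with bounded, everywhere positive densities. Since Assumption 2 does not require a density, Theorems 3.1(a) and 4.2 also apply to component-wise and radial maps in any dimension: place the noise and $x^1$ on one coordinate axis.

## 3 Main results: Monotone Nonlinearities

**Theorem 3.1 (Transient time: Monotone nonlinearities).** Let $p\in(0,2)$.

(a) For every $K>0$ and $\zeta\in(0,1]$, there are $c,R_0>0$ and a scalar noise satisfying Assumption 2 with the following property. Every monotone $(K,\zeta)$-accurate method, run on $f(x)=x^2/2$ from $x^1=R\ge R_0$, has $\mathbb E(x^t)^2\ge R^2/8$ whenever
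$$t\le\begin{cases}\exp(cR^{1-p/2}),&\zeta=1,\\[2pt] cR^{(1-p/2)/(1-\zeta)},&\zeta<1.\end{cases}$$

(b) There are a monotone method and a constant $C$, depending only on $p$ and $L$, such that under Assumptions 1 and 2, in every dimension and for all $t\ge1$,
$$\mathbb E\|x^t-x^\star\|^2\le\frac Ct+CR^2\min\Big\{1,\frac{T(R)}t\Big\}^2.\tag{3.1}$$
Here $R=\max\{2,\|x^1-x^\star\|\}$ and $T(R)=\exp(CR^{1-p/2})$.

Part (a) also limits the rates $t^{-\zeta}$ with $\zeta<1$. Their constants grow at least as a power of $R$, and that power diverges as $\zeta\to1$.

A long transient persists when the method is tuned to one known noise law. Consider the densities
$$\pi_\lambda(u)=\frac{\lambda-1}{2}(1+|u|)^{-\lambda},\qquad\lambda>1.\tag{3.2}$$
For $\lambda>2$, these are the running example of [1].

**Theorem 3.2 (Transient time: Known noise).** Let $f(x)=x^2/2$, and let the i.i.d. noise have density $\pi_\lambda$ with $1<\lambda<3$. Suppose that a method started at $0$ has $\mathbb E(x^t)^2\le K/t$ for all $t$. Then, started at a sufficiently large $R$, it has $\mathbb E(x^t)^2\ge R^2/8$ for all $t\le\exp(cR^{1-\kappa})$ in each of the following cases:

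1. $\Psi_t=\Psi$ is fixed, bounded and not almost everywhere zero, and $\kappa=0$;
2. the method is monotone, and $\kappa=(\lambda-1)/2$;
3. the method is arbitrary, $\lambda<2$, and $\kappa=\lambda/2$.

The constants depend on $K$, $\lambda$ and, in case 1, on $\Psi$.

## 4 Main results: General Nonlinearities

We now define the methods that attain the upper bounds. Divide time into consecutive *sweeps* of lengths $N_n=\lceil N_0e^{\tau n}\rceil$, $n\ge0$. At step $j\in\{0,\dots,N-1\}$ of a sweep of length $N$, use step size $1/N$ and the nonlinearity
$$\Psi_j(w)=\big(150\min\{r,M\}+24\,\theta_j(r)\big)\frac wr,\qquad\theta_j(r)=\min\{r,r^q,\rho_N^q\}\,\chi_j(r).\tag{4.1}$$
Here $r=\|w\|$, $\Psi_j(0)=0$, $M=1+2^{1/p}$, and
$$\rho_N=(N/\log N)^{1/q}\ \text{ if }\omega=0,\qquad\rho_N=N^{1/(2-p)}\ \text{ if }\omega>0.$$
We use two choices of $(q,\omega,\chi_j)$.

The **monotone design** has $q=p/2$, $\omega=0$ and $\chi_j\equiv1$. It is the method of Theorem 3.1(b).

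The **comb design** has $q=\min\{p,1\}$ and $\omega=p-q$. For $k\ge0$, set
$$r_{k+1}=r_k+r_k^q,\qquad W_k=Wr_k^\omega,\qquad\delta_k=\frac{r_{k+2}-r_k}N,\qquad c_k(j)=r_{k+2}-j\delta_k.\tag{4.2}$$
*Tooth $k$* is the interval $[c_k(j)-2W_k,\ c_k(j)+2W_k]$. Its center moves from $r_{k+2}$ to $r_k$ during the sweep. The tooth is *active* if $5r_k\le\rho_N$. With $\mathcal T_j$ the union of the active teeth, we take
$$\chi_j(r)=\big(1-\operatorname{dist}(r,\mathcal T_j)\big)_+,$$
and $\chi_j\equiv0$ if no tooth is active.

The parameters $W,r_0,N_0,\tau$ depend only on $p$ and $L$ and are fixed in Section 6. Neither design uses $R$ or a time horizon.

**Theorem 4.1 (MSE convergence: Comb nonlinearity).** Under Assumptions 1 and 2, the comb design satisfies (3.1) in every dimension, with $C=C(p,L)$ and
$$T(R)=\begin{cases}\exp(CR^{1-p}),&0<p<1,\\ R\log R,&p=1,\\ R^{2-p},&1<p<2.\end{cases}$$

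For intuition, take $p=1$. On a tooth near level $r$, the output of $\Psi_j$ has order $r$, so an iterate that follows the tooth advances as fast as under linear SGD. An outlier of size $r$ meets a tooth during only a fraction $O(1/r)$ of the sweep. Its time-averaged squared output is therefore $O(r)$, which the first moment controls.

**Theorem 4.2 (Transient time: Arbitrary odd nonlinearities).** For every $p\in(0,2)$ and $K>0$, there are $c,R_0>0$ and a scalar noise satisfying Assumption 2 with the following property. Every $(K,1)$-accurate method, run on $f(x)=x^2/2$ from $x^1=R\ge R_0$, has $\mathbb E(x^t)^2\ge R^2/8$ whenever
$$t\le\begin{cases}\exp(cR^{1-p}),&0<p<1,\\ cR\log R,&p=1,\\ cR^{2-p},&1<p<2.\end{cases}$$

**Example 4.1.** Take $p=1$ and $d=1$. Consider guarantees $\mathbb E|x^t-x^\star|^2\le\mathcal B(R)/t$ that hold for all $t$, all initial distances at most $R$, and all instances satisfying Assumptions 1 and 2. The best possible growth of $\mathcal B(R)$ is $\exp(\Theta(\sqrt R))$ for monotone methods and $\Theta(R^3\log R)$ for general methods.

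**Example 4.2.** Example 3.1 of [1] uses the density (3.2) with $\lambda=2.05$. By Theorem 3.2, an $O(1/t)$ MSE then requires a transient of at least $\exp(cR)$ for a fixed bounded nonlinearity, and at least $\exp(cR^{0.475})$ for any monotone method. After rescaling, the comb design with $p=1.04$ has transient $O(R^{0.96})$.

## 5 Intermediate results and proofs: Lower bounds

In this section $d=1$ and $f(x)=x^2/2$. We write $\sum_{[N]}$ for a sum over the block $N\le t<2N$.

### 5.1 Intermediate results: Accuracy limits the response

Call a symmetric density $\pi$ *$\gamma$-regular* if
$$\pi(u+x)\le(1+|x|/\gamma)^3\,\pi(u)\qquad\text{for all }u,x.\tag{5.1}$$
The density $\gamma^{-1}\pi_\lambda(\cdot/\gamma)$ satisfies this with exponent $\lambda$ in place of $3$, as does every mixture of its translates. Let $\phi_t(x)=\mathbb E\,U_t(x+\nu)$.

We will also use $h(x)=(1+x^2)^{3/4}-1$. Direct calculation shows that:

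- $h(x)\le x^2$, and $h(x)$ is comparable to $\min\{x^2,|x|^{3/2}\}$;
- $|h'(x)|\le\frac32\min\{|x|,|x|^{1/2}\}$;
- $h''(x)$ is comparable to $(1+x^2)^{-1/4}$.

**Lemma 5.1.** Let the noise density be $\gamma$-regular. Suppose that the run from $0$ has $m_t:=\mathbb E(x^t)^2\le Kt^{-\zeta}$ for all $t$, where $\zeta\in(0,1]$.

(a) $\mathbb E\,U_t(\nu)^2\le Ct^{-\zeta}$.

(b) Let $H(x)$ be either $x^2$ or $h(x)$, and put $v_t=\mathbb E\,H(U_t(\nu))$. Suppose that
$$|H'(x)\phi_t(x)|\le Jx^2\big(\sqrt{v_t}+t^{-\zeta}\big)\qquad\text{for }|x|\ge1,\ t\ge1.\tag{5.2}$$
Then $\sum_{[N]}v_t\le CN^{1-2\zeta}$.

The constants depend only on $K$, $\gamma$ and, in (b), on $J$.

*Proof.* The event $|x^t|\le\sqrt{2K}$ has probability at least $1/2$. By (5.1),
$$c\,\mathbb E\,U_t(\nu)^2\le\mathbb E(x^{t+1}-x^t)^2\le2m_t+2m_{t+1}.$$
This proves (a).

For $|x|\le1$, (5.1) gives $|\pi(u-x)-\pi(u)|\le C|x|\pi(u)$. Since $\phi_t(0)=0$, we get $|\phi_t(x)|\le C|x|\,\mathbb E|U_t(\nu)|$. We also have
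$$|u|\le C\sqrt{H(u)}+u^2.\tag{5.3}$$
Together with (a), these bounds extend (5.2) to all $x$, with a larger $J$.

For $|x|\le\sqrt{2K}$ and all $y$, we have $H''(x-y)\ge cH''(y)$. Taylor's formula and convexity give
$$H(x-u)\ge H(x)-H'(x)u+cH(u)\,\mathbf 1\{|x|\le\sqrt{2K}\}.$$
Apply this to one step of (2.1), and use (5.1) and (5.2):
$$\mathbb EH(x^{t+1})-\mathbb EH(x^t)\ge cv_t-Cm_t\big(\sqrt{v_t}+t^{-\zeta}\big)\ge\tfrac c2v_t-Ct^{-2\zeta}.$$
Sum over the block. Since $\mathbb EH(x^{2N})\le KN^{-\zeta}\le KN^{1-2\zeta}$, part (b) follows. $\square$

Given $p$, take $\lambda=2$ if $p<1$ and $\lambda=3$ otherwise. Let $\xi$ have density $\gamma^{-1}\pi_\lambda(\cdot/\gamma)$, where $\gamma\le1$ is chosen so that $\mathbb E|\xi|^p\le1/4$. Define
$$e_t(x)=\mathbb E\,U_t(x+\xi)^2,\qquad\tilde e_t(x)=\mathbb E\,h(U_t(x+\xi)).$$
Both functions are even. By (5.1), each changes by at most a constant factor when $x$ changes by at most $1$.

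**Lemma 5.2.** For a $(K,\zeta)$-accurate method and every $z\ge1$, the following hold, with $C$ independent of $z$.

(a) $e_t(z)\le Cz^pt^{-\zeta}$.

(b) If the method is monotone, or if $p<1$, then $\sum_{[N]}e_t(z)\le Cz^pN^{1-2\zeta}$.

(c) If $p=\zeta=1$, then $\sum_{[N]}\tilde e_t(z)\le Cz/N$.

*Proof.* Use the noise $\nu=\xi+z\varepsilon$. Here $\varepsilon$ is independent of $\xi$, equals each of $\pm1$ with probability $z^{-p}/8$, and is otherwise zero. The density of $\nu$ is $\gamma$-regular, and $\mathbb E|\nu|^p\le2(\frac14+\frac14)=1$. Moreover,
$$\mathbb E\,H(U_t(z+\xi))\le4z^pv_t.$$
Thus (a) follows from Lemma 5.1(a). For (b) and (c), it suffices to verify (5.2) uniformly in $z$. Let $|x|\ge1$.

If $p<1$, take $H(x)=x^2$. Since (5.1) holds with exponent $2$,
$$\phi_t(x)^2\le\mathbb E\,U_t(x+\nu)^2\le Cx^2v_t.$$

If $p\ge1$ and the method is monotone, again take $H(x)=x^2$. Then
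$$v_t\ge U_t(w)^2\,\mathbb P(|\nu|\ge|w|)\ge\tfrac34U_t(w)^2(1+|w|/\gamma)^{-2}.$$
Since $\mathbb E|\nu|\le1$, we get $|\phi_t(x)|\le C|x|\sqrt{v_t}$. This proves (b).

For (c), take $H=h$. Part (a) gives $e_t(y)\le C(1+|y|)/t$ for all real $y$. Hence
$$\mathbb E\,U_t(x+\nu)^2=\mathbb E\,e_t(x+z\varepsilon)\le C|x|/t.$$
By (5.3) and (5.1), $|\phi_t(x)|\le C|x|^{3/2}\sqrt{v_t}+C|x|/t$. Multiplying by $|h'(x)|\le\frac32|x|^{1/2}$ gives (5.2). $\square$

### 5.2 Proofs of Theorems 3.1(a) and 3.2, and of Theorem 4.2 for $p\ne1$

Start at $x^1=R\ge4$ and freeze the process when it first leaves $I=[R/2,3R/2]$. For the frozen process, write
$$u_t=x^t-x^{t+1},\qquad D_N=\max_{N\le t\le2N}|x^t-x^N|.$$
Suppose that
$$\sum_{N\in\{1,2,4,\dots\},\ N\le T}\mathbb ED_N\le R/4.\tag{5.4}$$
By Markov's inequality, the process then stays in $I$ through time $T$ with probability at least $1/2$. The original iterates therefore satisfy $\mathbb E(x^t)^2\ge R^2/8$ for $t\le T$. It remains to verify (5.4) in each case. Except in Theorem 3.2, the noise for this run is $\xi$.

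*Proof of Theorem 3.1(a).* For $x\in I$, monotonicity gives $U_t(\xi-2R)\le U_t(\xi+x)\le U_t(\xi+2R)$. Thus $e_t(x)\le2e_t(2R)$. By Cauchy–Schwarz and Lemma 5.2(b),
$$\mathbb ED_N\le\sum_{[N]}\sqrt{2e_t(2R)}\le CR^{p/2}N^{1-\zeta}.$$
Summing over dyadic $N$ gives (5.4) in both stated ranges. $\square$

*Proof of Theorem 3.2.* Put $v_t=\mathbb E\,U_t(\nu)^2$. In all three cases,
$$\mathbb E|U_t(x+\nu)|\le C(1+|x|)^\kappa\sqrt{v_t}.$$
In case 1, this holds because $\sqrt{v_t}$ is a fixed positive multiple of $\alpha_t$. In case 2, use $v_t\ge U_t(w)^2(1+|w|)^{1-\lambda}$ and $\mathbb E|\nu|^\kappa<\infty$. In case 3, use $\mathbb E\,U_t(x+\nu)^2\le(1+|x|)^\lambda v_t$.

Since $\kappa<1$, Lemma 5.1(b) applies and gives $\sum_{[N]}v_t\le C/N$. Hence $\mathbb ED_N\le CR^\kappa$, which yields (5.4). $\square$

*Proof of Theorem 4.2 for $p\ne1$.* For every $p$, Lemma 5.2(a) gives
$$\mathbb ED_N\le CR^{p/2}\sqrt N.\tag{5.5}$$
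This proves (5.4) for $T=cR^{2-p}$ and settles the case $p>1$.

Now let $p<1$. Within a block, $\lfloor x^t\rfloor$ takes at most $2D_N+2$ values. Apply Lemma 5.2(b) to each value visited before freezing:
$$(\mathbb ED_N)^2\le N\,\mathbb E\sum_{[N]}u_t^2\le CN\,\mathbb E\sum_{[N]}e_t(\lfloor x^t\rfloor)\mathbf 1\{x^t\in I\}\le CR^p(\mathbb ED_N+1).$$
The quantity $\mathbb ED_N$ is finite by (5.5), so $\mathbb ED_N\le CR^p$. This gives (5.4) for $T=\exp(cR^{1-p})$. $\square$

### 5.3 Proof of Theorem 4.2 for $p=1$

**Lemma 5.3.** Let $p=1$ and let the method be $(K,1)$-accurate. There is $c_*>0$ such that, for large $R$ and $R(\log R)^{-1/9}\le N\le c_*R\log R$,
$$\mathbb ED_N\le\frac{CR}\Lambda,\qquad\text{where }\Lambda=\Big(\frac{R\log R}{2N}\Big)^{1/9}.$$

*Proof.* Put $\eta=R/(N\Lambda)$ and $\ell=\Lambda^5$. For large $R$, we have $\eta\le1$ and $\Lambda\le\log R$. Taking $c_*$ small makes $\Lambda$ exceed any required constant. We bound the displacement to the left. The same argument after reflection bounds the displacement to the right.

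*Step 1: A moving frame.* Let $y^t=x^t+\eta(t-N)$, so that $y^{t+1}=y^t+\eta-u_t$. Define
$$a_t\big(x+\eta(t-N)\big)=\tilde e_t(x)\mathbf 1\{1\le x\le2R\},\qquad A=\sum_{[N]}a_t.$$
Lemma 5.2(c) gives $\int A\le CR^2/N=C\eta\Lambda R$. Call a point $b$ *good* if
$$\int_{b-r}^{b+r}A\le\eta\Lambda^2r\qquad\text{for all }r>0.$$
The good set is closed. By (A1) in the Appendix, its complement has measure at most $CR/\Lambda$.

Conditionally on $y^t=y$, regularity gives
$$\mathbb E\,h(u_t)\le C\int_{y-1}^{y+1}a_t.\tag{5.6}$$
If the noise at time $t$ is replaced by a uniform variable on $[-\ell,\ell]$, then instead
$$\mathbb E\,h(u_t)\le\frac C\ell\int_{y-\ell}^{y+\ell}a_t.\tag{5.7}$$
Indeed, Fubini's theorem gives $\int_{x-\ell}^{x+\ell}\tilde e_t\ge\mathbb P(0\le\xi\le1)\int_{x-\ell}^{x+\ell}h(U_t)$, and $[x-\ell,x+\ell]\subset[1,2R]$ for $x\in I$. Both bounds are trivial after freezing.

*Step 2: Good points are barriers.* We claim that if $b$ is good and $y^s\ge b+\ell$ at a time $s\in[N,2N]$, then
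$$\mathbb P\big(y^t\ge b\text{ for all }s\le t\le2N\ \big|\ y^s\big)\ge\tfrac12R^{-1/2}.\tag{5.8}$$

Let $Q_t=\int_{b-2\ell}^{b+2\ell}a_t$, so that $\sum_{[N]}Q_t\le2\eta\Lambda^2\ell$. Call a time $t$ *hot* if $Q_t>c_1\eta^2$. We have $|u|\le\eta/2+Ch(u)/\eta$ for all $u$. By (5.6), we can therefore fix $c_1$ so small that the conditional mean of $|u_t|$ is at most $\eta$ whenever $t$ is not hot and $y^t\in[b,b+\ell)$.

The hot times form a deterministic set of size at most $C\Lambda^2\ell/\eta=C\Lambda^8N/R$. The density of $\xi$ is at least $c\ell^{-3}$ on $[-\ell,\ell]$. Its law is therefore a mixture that gives weight $c\ell^{-2}$ to the uniform law on this interval. For large $\Lambda$, the probability that the uniform component is selected at every hot time $t\ge s$ is at least
$$\exp\big(-C\Lambda^8(\log\Lambda)N/R\big)\ge\exp(-\Lambda^9N/R)=R^{-1/2}.$$
Condition on this event. The noises remain independent, and (5.7) applies at hot times. We control two kinds of steps.

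First, consider steps from inside $[b,b+\ell)$. Let $\bar u_t=\min\{|u_t|,\ell\}\mathbf 1\{b\le y^t<b+\ell\}$, and let $\mu_t$ be its conditional mean given the past. Since $\bar u_t^2\le C\ell^{1/2}h(u_t)$,
$$\sum_t(\mu_t-\eta)_+\le\frac C{\eta\ell}\sum_tQ_t\le C\Lambda^2\le\frac\ell8,\qquad\sum_t\mathbb E\bar u_t^2\le C\ell^{1/2}\sum_tQ_t\le C\Lambda^2\ell^{3/2}.$$
By (A2), all partial sums of $\bar u_t-\mu_t$ have absolute value at most $\ell/16$, except with probability $C\Lambda^2\ell^{-1/2}=C\Lambda^{-1/2}$. Outside that exception, $\sum(\bar u_t-\eta)\le\ell/4$ over every time interval. In particular, the truncation at $\ell$ never takes effect. Hence any run of consecutive steps that start in $[b,b+\ell)$ lowers $y$ by at most $\ell/4$.

Second, consider steps from $y^t\ge b+\ell$. For $|y-y^t|\le\ell$, we have $\ell+|y-b|\le3(y^t-b)$. By Markov's inequality, (5.6) and (5.7), the probability that some such step has $|u_t|\ge(y^t-b)/2$ is at most
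$$C\int\frac{A(y)\,dy}{(\ell+|y-b|)^{3/2}}\le C\eta\Lambda^2\ell^{-1/2}\le C\Lambda^{-1/2}.$$
The first inequality uses that $b$ is good, at the radii $2^i\ell$. Outside this event, every entry into $(-\infty,b+\ell)$ lands at or above $b+\ell/2$.

For large $\Lambda$, both exceptions are avoided with probability at least $1/2$, and then $y^t\ge b+\ell/4$ throughout. This proves (5.8).

*Step 3: Successive barriers.* Set $s_0=N$. Let $b_i$ be the largest good point not exceeding $y^{s_i}-\ell$. Let $s_{i+1}$ be the first time in $(s_i,2N]$ at which $y^t<b_i$, if there is one. By (5.8) and the strong Markov property, the expected number of barriers used is at most $2\sqrt R$.

The intervals $(b_i,\,y^{s_i}-\ell]$ are disjoint and contain no good points, so their total length is at most $CR/\Lambda$. The overshoot at a crossing step $t$ is at most $\ell+|u_t|\mathbf 1\{|u_t|>\ell\}$. By (5.6),
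$$\mathbb E\sum_{[N]}|u_t|\mathbf 1\{|u_t|>\ell\}\le C\ell^{-1/2}\int A\le CR/\Lambda.$$
Consequently,
$$\mathbb E\big(y^N-\min_ty^t\big)\le4\ell\sqrt R+CR/\Lambda\le CR/\Lambda.$$
Returning to the original frame adds at most $\eta N=R/\Lambda$. $\square$

*Proof of Theorem 4.2 for $p=1$.* By (5.5), the blocks with $N<R(\log R)^{-1/9}$ contribute at most $CR(\log R)^{-1/18}$ to (5.4). For $c\le c_*$, Lemma 5.3 and a geometric sum show that the remaining blocks with $N\le cR\log R$ contribute at most $Cc^{1/9}R$. Take $c$ small and $R$ large. $\square$

## 6 Intermediate results and proofs: Upper bounds

We treat both designs together. For the monotone design, the teeth (4.2) are used only in the analysis. In both designs, $0<q\le\min\{p,1\}$ and $\omega<q$. Also, $\chi_j$ is a $1$-Lipschitz function into $[0,1]$ that equals $1$ on every active tooth. All constants in this section depend only on $p$ and $L$.

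Put $C_1=L(150M+216L)$. Define $\Omega$ and $c_0>0$ by
$$\Omega(r)=r^2,\quad1-2c_0=(7/8)^2\qquad\text{if }q=1,$$
$$\Omega(r)=r^2e^{r^{1-q}},\quad1-2c_0=e^{-(1-q)/8}\qquad\text{if }q<1.$$
By concavity of $r^{1-q}$,
$$\Omega(r-r^q/8)\le(1-2c_0)\,\Omega(r)\qquad\text{for }r\ge1.\tag{6.1}$$

Choose $W\ge\max\{24,\ 8C_1/c_0,\ (2e)^{1/p}\}$, and also $W\ge48/\omega$ if $\omega>0$. Set $r_0=(8LW)^{1/(q-\omega)}$, and take an integer $N_0\ge\max\{696L^2,\ 4/c_0,\ e^{3C_1}\}$. These choices give
$$r_{k+2}\le4r_k,\qquad2r_k^q\le N\delta_k\le3r_k^q,\qquad W_k\le r_k^q/(8L).\tag{6.2}$$
For an active tooth, they also give
$$\ell_k:=\frac{W_k}{4\delta_k}\ge\frac{WN}{12\,r_k^{q-\omega}}\ge\frac W{12}\ge2.\tag{6.3}$$

### 6.1 Intermediate results: One sweep

Fix a sweep of length $N\ge N_0$ and condition on its starting point. Denote its iterates by $x_j$ and its noises by $\nu_j$. Write $g_j=\nabla f(x_j)$ and $F_j=f(x_j)-f(x^\star)$. Assumption 1 gives $2F_j\le\|g_j\|^2\le2LF_j$.

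**Lemma 6.1.** There are deterministic $\beta_j\ge0$ with $\sum_{j<N}\beta_j\le C/N$ such that
$$\mathbb E[F_{j+1}\mid x_j]\le F_j-\frac{\min\{F_j,1\}}N+\beta_j(1+F_j).\tag{6.4}$$
In particular,
$$1+\mathbb EF_j\le e^{C/N}(1+F_0)\qquad\text{for }0\le j\le N.\tag{6.5}$$

*Proof.* We first bound the drift. Put $m(g)=\min\{\|g\|^2,\|g\|\}$. For an odd map $P$, symmetry of the noise gives
$$\mathbb EP(g+\nu)=\tfrac12\mathbb E\big[P(\nu+g)-P(\nu-g)\big].\tag{6.6}$$

Let $P$ be the projection onto the ball of radius $M$, which is a monotone operator. The function $s\mapsto\langle g,P(\nu+sg)-P(\nu-sg)\rangle$ is nonnegative and nondecreasing for $s\ge0$. When $\|\nu\|\le M-1$, its value at $s=\min\{1,1/\|g\|\}$ is $2m(g)$. That event has probability at least $1/2$, so
$$\langle g,\mathbb EP(g+\nu)\rangle\ge m(g)/2.$$

Let $\Theta_j(w)=\theta_j(\|w\|)w/\|w\|$, so that $\Psi_j=150P+24\Theta_j$. The product $\langle g,\Theta_j(g+\nu)\rangle$ is nonnegative if $\|\nu\|\le\|g\|$, and is at least $-2\|g\|\|\nu\|^q$ otherwise. Its mean is therefore at least $-2\|g\|$.

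On the ball of radius $r$, the map $\Theta_j$ is $(1+r^q)$-Lipschitz. For $\|g\|\le1$, (6.6) then gives $\|\mathbb E\Theta_j(g+\nu)\|\le\|g\|\,\mathbb E(2+\|\nu\|^q)\le3\|g\|$. Combining these estimates,
$$\langle g,\mathbb E\Psi_j(g+\nu)\rangle\ge(75-72)\,m(g)\ge m(g).\tag{6.7}$$

Next we bound the second moment. Define
$$B_j(\nu)=\sup_g\frac{\|\Psi_j(g+\nu)\|^2}{1+\|g\|^2}.$$
We claim that, for every $\nu$,
$$\sum_{j<N}B_j(\nu)\le CN(1+\|\nu\|^p).\tag{6.8}$$
The term $P$ is bounded, so only $\Theta_j$ matters. Write $s=\|\nu\|$ and $w=g+\nu$. If $\|g\|\ge s/2$, then $\|\Theta_j(w)\|^2\le9\|g\|^2$. Otherwise $s/2<\|w\|<3s/2$ and $\|\Theta_j(w)\|^2\le(2s)^{2q}$. This proves (6.8) for the monotone design, where $2q=p$.

For the comb design, suppose that $\|g\|<s/2$ and $\Theta_j(w)\ne0$. Then $\big|\|w\|-c_k(j)\big|\le3W_k$ for some active $k$. By (6.2), $r_k/2\le\|w\|\le5r_k$, so $s/10\le r_k\le3s$. It follows that $1\le W_k\le\bar W:=W(3s)^\omega$ and $\delta_k\ge s^q/(5N)$.

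For $y\in[c_k(j+1),c_k(j)]$, we have $|s-y|\le\|g\|+4\bar W$, using (6.3). Averaging over this interval gives
$$\frac1{1+\|g\|^2}\le\frac{5N}{s^q}\int_{c_k(j+1)}^{c_k(j)}\frac{dy}{1+(|s-y|-4\bar W)_+^2}.$$
Bound the right side by its sum over $k$, which does not depend on $g$. As $j$ and $k$ vary, the integration intervals cover almost every point at most twice. The integral over the whole line is at most $8\bar W+4$. The total contribution to (6.8) is thus at most
$$Cs^{2q}\cdot Ns^{-q}\cdot s^\omega=CNs^p.$$

Finally, apply the smoothness inequality to one step and use (6.7). Since $m(g_j)\ge\min\{F_j,1\}$, we obtain (6.4) with $\beta_j=L^2\,\mathbb EB_j(\nu)/N^2$. The noise law is the same at every step, so (6.8) gives $\sum_j\beta_j\le C/N$. $\square$

The next lemma controls the gradient norm along each path. Define
$$Y_j=\frac LN\Big(150M+24\min\{9L\|\nu_j\|,\rho_N\}^q\Big),\qquad S=\sum_{j<N}Y_j.$$
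The $Y_j$ are independent, and
$$\mathbb ES\le C_1,\qquad0\le Y_j\le b:=C_1\rho_N^q/N.\tag{6.9}$$
If $\omega=0$, then $b=C_1/\log N\le1/3$.

**Lemma 6.2.** Let $u_j=x_j-x_{j+1}$. If $\|\nu_j\|\le\|g_j\|/(8L)$, then $\|g_{j+1}\|\le\|g_j\|-\|u_j\|/2$. In all cases, $\|g_{j+1}\|\le\|g_j\|+Y_j$.

*Proof.* Drop the index $j$, and put $w=g+\nu$ and $\Delta=g_j-g_{j+1}$. Assumption 1 gives $\langle\Delta,u\rangle\ge\|u\|^2$ and $\|\Delta\|\le L\|u\|$. Also, $u=sw$ with $0\le s\le174/N\le1/(4L^2)$.

If $\|\nu\|\le\|g\|/(8L)$, then
$$\langle\Delta,g\rangle\ge\|u\|\big(\|w\|-L\|\nu\|\big)\ge\tfrac34\|u\|\|g\|,\qquad\|\Delta\|^2\le\tfrac12\|u\|\|g\|.$$
Thus $\|g-\Delta\|^2\le\|g\|^2-\|u\|\|g\|$, which proves the first claim. Otherwise $\|w\|\le9L\|\nu\|$, and so $\|\Delta\|\le L\|u\|\le Y_j$. $\square$

We now show that a tooth carries the iterate inward.

**Lemma 6.3.** If $r=\|g_0\|\in(r_1,\rho_N/5]$, then $\|g_N\|\le r-r^q/8$ with probability at least $1-c_0/2$.

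*Proof.* Choose $k$ with $r_{k+1}<r\le r_{k+2}$. Tooth $k$ is active. Let $z_j=\|g_j\|-c_k(j)$, so that $z_0\le0$. If $z_N\le W_k$, then (6.2) gives
$$\|g_N\|\le r_k+W_k\le r_{k+1}-r_k^q/2\le r-r^q/8.$$
It therefore suffices to bound the probability that $z_j$ ever exceeds $W_k$.

By Lemma 6.2, we always have $z_{j+1}\le z_j+\delta_k+Y_j$. Suppose that $0<z_j\le W_k$ and $\|\nu_j\|\le W_k$. Then $\|g_j+\nu_j\|$ lies in tooth $k$, which is contained in $[r_k/2,\rho_N]$. Hence
$$\|u_j\|\ge24(r_k/2)^q/N\ge4\delta_k.$$
Since also $\|\nu_j\|\le r_k/(8L)\le\|g_j\|/(8L)$, Lemma 6.2 gives $z_{j+1}\le z_j-\delta_k$.

Let $\varepsilon_j=1$ if $\|\nu_j\|>W_k$, and $\varepsilon_j=-1$ otherwise. We have shown that
$$z_{j+1}\le z_j+\delta_k\varepsilon_j+Y_j\qquad\text{whenever }0<z_j\le W_k.$$
Suppose that $z$ first exceeds $W_k$ at time $j^*$, and let $i$ be the last earlier time with $z_i\le0$. Then
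$$W_k<\delta_k+\delta_k\sum_{i<j<j^*}\varepsilon_j+S.$$
So either $S>W_k/2$, or the $\varepsilon_j$ sum to more than $\ell_k$ over some interval. The first event has probability at most $2C_1/W\le c_0/4$. Since $\mathbb P(\varepsilon_j=1)\le W_k^{-p}$, (A3) bounds the probability of the second by $N(2W_k^{-p})^{\ell_k}$.

This last quantity is at most $1/N\le c_0/4$, as two cases show.

- If $r_k^{q-\omega}\le N/\log N$, then $\ell_k\ge2\log N$ by (6.3), and $2W_k^{-p}\le1/e$.
- Otherwise $\omega>0$, because the tooth is active, and $r_k\ge\sqrt N$. Then $2W_k^{-p}\le N^{-\omega/2}$ and $\ell_k\ge W/12\ge4/\omega$. $\square$

**Lemma 6.4.** There are constants $B,\tau,C>0$, independent of $N\ge N_0$, such that the function
$$V(x)=B\log\big(1+f(x)-f(x^\star)\big)+\Omega(\|\nabla f(x)\|)$$
satisfies $\mathbb EV(x_N)\le e^{-2\tau}V(x_0)+C/N$ whenever $\|g_0\|\le\rho_N/5$.

*Proof.* Write $r=\|g_0\|$ and $Z_j=\log(1+F_j)$. By concavity and (6.4),
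$$\mathbb E[Z_{j+1}\mid x_j]\le Z_j-\frac1N\,\frac{\min\{F_j,1\}}{1+F_j}+\beta_j.\tag{6.10}$$

*Large $r$.* Let $X=\Omega(r+S)/\Omega(r)\ge1$. We first check that $\mathbb EX\to1$ as $r\to\infty$, uniformly in $N$. If $q<1$ and $r\ge1$, then $X\le\exp(3S/r^q)$, and (A4) gives $\mathbb EX\le\exp(6C_1/r^q)$. If $q=1$, then $X=(1+S/r)^2$, and
$$\mathbb ES^2\le C_1^2+N\,\mathbb EY_0^2\le C_1^2+C(1+\rho_N^{2-p})/N\le C.$$

Fix $r_*\ge r_1$ such that $\mathbb EX\le1+c_0/2$ for $r>r_*$. By Lemmas 6.2 and 6.3 and by (6.1), for $r_*<r\le\rho_N/5$,
$$\frac{\mathbb E\,\Omega(\|g_N\|)}{\Omega(r)}\le(1-2c_0)+\frac{c_0}2+\mathbb E(X-1)\le1-c_0.$$
Also, $\mathbb EZ_N\le Z_0+C/N$ and $Z_0\le\Omega(r)$. Hence, for any $B>0$,
$$\mathbb EV(x_N)\le\Big(1-\frac{c_0}{1+B}\Big)V(x_0)+\frac{CB}N.\tag{6.11}$$

*Small $r$.* Let $r\le r_*$, so that $F_0\le CZ_0$. By (6.5), there is a constant $\epsilon>0$ with $\epsilon\,\mathbb EF_j\le Z_0/2+C/N$. For this $\epsilon$, there is $c\in(0,1]$ such that
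$$\frac{\min\{F,1\}}{1+F}\ge c\big(\log(1+F)-\epsilon F\big)\qquad\text{for all }F\ge0.$$
Indeed, the right side is negative for large $F$, and the left side is comparable to $F$ on bounded intervals. Substituting into (6.10),
$$\mathbb EZ_{j+1}-\tfrac12Z_0\le\Big(1-\frac cN\Big)\big(\mathbb EZ_j-\tfrac12Z_0\big)+\beta_j+\frac C{N^2}.$$
Iterating gives, for a constant $c_2\in(0,1)$,
$$\mathbb EZ_N\le(1-c_2)Z_0+C/N.\tag{6.12}$$

We also have
$$\mathbb E\,\Omega(\|g_N\|)\le C_2Z_0+C/N.\tag{6.13}$$
For $q=1$, this follows from (6.5). For $q<1$, on the event $S\le6C_1$ we have $\Omega(\|g_N\|)\le CF_N$, and (6.5) applies again. On the complement, use $\Omega(r_*+S)\le Ce^S$. Since $b=C_1/\log N\le1/3$, (A4) gives
$$\mathbb E\big[e^S;\,S>6C_1\big]\le e^{-3C_1/b}\,\mathbb Ee^{S/b}\le e^{-C_1/b}=1/N.$$

Take $B=2C_2/c_2$. Then (6.12) and (6.13) give $\mathbb EV(x_N)\le(1-c_2/2)V(x_0)+C/N$. Together with (6.11), this proves the lemma. $\square$

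### 6.2 Proofs of Theorems 3.1(b) and 4.1

Use the constant $\tau$ of Lemma 6.4 in $N_n=\lceil N_0e^{\tau n}\rceil$. Throughout sweep $n$, the iteration counter $t$ is comparable to $N_n$. Since $\sum_n1/N_n<\infty$, (6.5) gives
$$\mathbb E\|x^t-x^\star\|^2\le2\,\mathbb E\big[f(x^t)-f(x^\star)\big]\le CR^2\qquad\text{for all }t.\tag{6.14}$$

Let $X_n$ be the iterate at the start of sweep $n$, and let $G_n=\|\nabla f(X_n)\|$. Let $\Sigma_n$ be the sum of the variables $Y_j$ over sweeps $0,\dots,n-1$. By Lemma 6.2, $G_n\le LR+\Sigma_n$. Let $n_0$ be the first $n$ with $\rho_{N_n}\ge10LR$.

For $n\ge n_0$, Lemma 6.4 applies outside the event $E_n=\{G_n>\rho_{N_n}/5\}$. On $E_n$, we have $\Sigma_{n+1}>\rho_{N_n}/10\ge LR$, and hence $G_{n+1}\le2\Sigma_{n+1}$.

Put $b_n=1$ if $\omega=0$, and $b_n=C_1\rho_{N_n}/N_n\ge1$ otherwise. By (6.9), every summand of $\Sigma_{n+1}$ is at most $b_n$. Also, $\Omega(2y)\le Cb_n^2e^{y/(2b_n)}$ for $y\ge0$, and $V\le(1+B)\,\Omega(\|\nabla f\|)$. By (A4),
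$$\mathbb E\big[V(X_{n+1});E_n\big]\le Cb_n^2\exp\Big(2C_1(n+1)-\frac{\rho_{N_n}}{20\,b_n}\Big)\le\frac C{N_n}.$$
The last inequality holds because $\rho_{N_n}/b_n\ge cN_n/\log N_n$, while $n\le C\log N_n$ and $b_n$ is at most polynomial in $N_n$.

Therefore $\mathbb EV(X_{n+1})\le e^{-2\tau}\mathbb EV(X_n)+C/N_n$ for $n\ge n_0$. Solving this recursion gives
$$\mathbb EV(X_n)\le\frac C{N_n}+C\Big(\frac{N_{n_0}}{N_n}\Big)^2\mathbb EV(X_{n_0}).$$
Since $f-f(x^\star)\le V$, (6.5) yields, for every $t$ in a sweep $n\ge n_0$,
$$\mathbb E\|x^t-x^\star\|^2\le\frac Ct+\frac{CN_{n_0}^2}{t^2}\,\mathbb EV(X_{n_0}).\tag{6.15}$$

If $q=1$, then $\mathbb EV(X_{n_0})\le CR^2$ by (6.14). The definition of $n_0$ gives $N_{n_0}\le CR\log R$ for $p=1$, and $N_{n_0}\le CR^{2-p}$ for $p>1$.

If $q<1$, then $N_{n_0}\le CR^q\log R$ and $n_0\le C\log R$. Moreover, $\Omega(LR+y)\le C\exp\big(2(LR)^{1-q}+y\big)$ for $y\ge0$. By (A4),
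$$\mathbb EV(X_{n_0})\le C\exp\big(2(LR)^{1-q}+2C_1n_0\big)\le\exp(CR^{1-q}).$$

In each case, the times before sweep $n_0$ satisfy $t\le CT(R)$. Thus (6.14) and (6.15) together give (3.1). Taking $q=p/2$ proves Theorem 3.1(b), and taking $q=\min\{p,1\}$ proves Theorem 4.1. $\square$

## 7 Conclusion

Under i.i.d. symmetric noise, nonlinear SGD can attain an $O(1/t)$ MSE for every moment order $p\in(0,2)$, and $p$ determines how soon this rate can begin. Monotone methods, including those of [1], need a transient exponential in a power of the initial distance. General odd methods achieve a polynomial transient exactly when $p\ge1$, and the comb design matches the lower bound in every regime.

The lower bounds concern the last iterate of (2.1), with an accuracy guarantee at all times. They do not cover momentum, averaging, projections, mini-batches, or a guarantee at a single known horizon. The constants in our designs are large and have not been optimized.

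## Appendix

### A. Some standard inequalities

**(A1) Hardy–Littlewood.** If $A\ge0$ is integrable on $\mathbb R$ and $a>0$, then the set $\{b:\sup_{r>0}\frac1{2r}\int_{b-r}^{b+r}A>a\}$ has Lebesgue measure at most $3a^{-1}\int A$.

**(A2) Kolmogorov–Doob.** A square-integrable martingale with $M_0=0$ satisfies $\mathbb P(\max_{i\le n}|M_i|>a)\le\mathbb EM_n^2/a^2$ for $a>0$.

**(A3) Gambler's ruin.** Consider a random walk from $0$ with i.i.d. steps $\pm1$ and upward probability $\varrho\le1/2$. The probability that it ever reaches $[m,\infty)$, where $m>0$, is $(\varrho/(1-\varrho))^{\lceil m\rceil}\le(2\varrho)^m$.

**(A4) Exponential moments.** If $S$ is a finite sum of independent variables in $[0,b]$ and $0\le s\le1/b$, then $\mathbb Ee^{sS}\le e^{2s\mathbb ES}$. This follows from $e^y\le1+2y$ on $[0,1]$.
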